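# Exponentials Cancel Logarithms in Multivariate Composition and Change of Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bostan, Salvy and Schost showed that composition with a series built by a fixed *composition sequence* costs $O(\mathsf M(n))$ operations, with an extra factor $\log n$ if the sequence contains an exponential or a logarithm. We show that, in characteristic zero, an exponential in one variable cancels the extra cost of a logarithm in another. When such series are substituted for $d\ge2$ variables, the factor $\log n$ is thus paid for one variable at most. It is not paid at all if exponentials and logarithms are equally numerous. In particular, evaluation and interpolation on the grid $\{0,\dots,n-1\}^d$ take $O((d+\log n)\,n^{d-1}\mathsf M(n))$ operations instead of $O(d\log n\cdot n^{d-1}\mathsf M(n))$. Hermite interpolation at the $a$th roots of unity with multiplicity $b\le a$ takes $O(\mathsf M(ab))$ operations when these roots lie in the base field.

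**Keywords:** Fast algorithms, composition sequences, basis conversion, multivariate interpolation.

## 1. Introduction

Let $\mathbb K$ be a field of characteristic zero, and let $\mathsf M(n)$ be the cost of multiplying polynomials of degree less than $n$. A *composition sequence* [4] builds a power series $g$ from $x$ by affine maps, powers, roots, reciprocals, and applications of
$$E(x)=\exp(x)-1,\qquad L(x)=\log(1+x).$$
For a fixed sequence, the map $A\mapsto A(g)\bmod x^n$ costs $O(\mathsf M(n))$ operations if $E$ and $L$ do not occur, and $O(\mathsf M(n)\log n)$ if they do. Accordingly, [4] sorts classical polynomial families into two tables, one for each cost.

We ask whether these logarithmic overheads add up when several exponentials and logarithms occur, in one variable or in different ones. As soon as there are two variables, they do not. The overheads behave like signed quantities, and what matters is the *index*
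$$e=\#\{\text{exponentials}\}-\#\{\text{logarithms}\},$$
counted over all variables together.

**Composition.** Write $\mu(n)=\mathsf M(n)/n$. Consider polynomials in $d\ge 2$ variables with partial degrees less than $n$, possibly with a bound on the total degree as well, and let $N$ be their number of coefficients. Suppose that $g_1,\dots,g_d$ are output by composition sequences of bounded size. Computing the truncation of $A(g_1(x_1),\dots,g_d(x_d))$ one variable at a time takes $O(d\log n\cdot N\mu(n))$ operations. In §2 we reduce this to
$$O(d\,N\mu(n))\quad\text{if } e=0,\qquad O((d+\log n)\,N\mu(n))\quad\text{in general}.$$
The second variable may merely number a list of univariate inputs. For instance, $n$ polynomials can be composed with $(1+x)^\alpha$ modulo $x^n$ in $O(\mathsf M(n))$ operations each, uniformly in $\alpha\in\mathbb K$.

**Change of basis.** In §3 we obtain the same bounds for conversions between tensor products of classical bases, including the falling factorial, Bell, Charlier, Meixner and Meixner–Pollaczek bases.

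In §4 we deduce that, for $d\ge\log n$, interpolation on a grid of arithmetic progressions meets the bound $O(dN\mu(n))$ known for geometric progressions. If $\mathsf M(n)=O(n\log n)$ and $N=n^d$, the cost drops from $O(N\log N\log n)$ to $O(N\log N+N\log^2n)$. We also remove a logarithmic factor from a problem on a single univariate polynomial: Hermite evaluation and interpolation at roots of unity, when the multiplicity does not exceed the number of points.

**The index.** Our algorithms rest on *shears*, which apply to one variable an affine map whose coefficients depend on the others. In §5 we prove that $(g_1(x_1),\dots,g_d(x_d))$ decomposes into shears with elementary coefficients and algebraic substitutions if and only if $e=0$. This delimits the method; it is not a lower bound on arithmetic complexity.

**Previous work.** Conversion between falling factorials and monomials in $O(\mathsf M(n)\log n)$ operations is due to Gerhard [9]. Bostan and Schost [5] interpolate in the monomial basis in $O(\mathsf M(n))$ operations on geometric progressions, and in $O(\mathsf M(n)\log n)$ on arithmetic ones. Kinoshita and Li [12] have since shown that *every* composition costs $O(\mathsf M(n)\log n)$. We use their theorem to pay for all unmatched exponentials at once.

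Multivariate evaluation and interpolation are classically done variable by variable. See Pan [17] for full grids, and van der Hoeven and Schost [11] for truncated ones. On arithmetic grids this costs $O(d\log n\cdot N\mu(n))$. In the FFT model, precomputation saves a factor $\log\log n$ for fixed points [10]; our saving is of order $\min(d,\log n)$. Specialized Hermite algorithms in characteristic two are given in [8]. Multiplication over $\mathbb C$ has recently been brought below $n\log n$ in an exact arithmetic model [15, 19]. Since our bounds are expressed through $\mathsf M$, they benefit from such improvements.

Writing a quarter turn as a product of three shears is classical, and Paeth [16] used it to rotate images. Our observation is that the three shears stay cheap when one coordinate is additive and the other multiplicative. Borrowing an occupied variable and restoring it later is in the spirit of Ben-Or and Cleve [2].

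**Conventions.** We count operations in $\mathbb K$, and take $n\ge2$. We assume that $\mu$ is non-decreasing, that $\mathsf M(2n)=O(\mathsf M(n))$, and that multiplication by a fixed polynomial is done by a linear algorithm. The word *bounded* means bounded independently of $n$, $d$ and $N$. Implied constants depend on such bounds, but never on elements of $\mathbb K$.

## 2. Composition

We first treat the substitution $(E(x),L(y))$. We then use it to move all exponentials and logarithms onto a single variable.

### 2.1 Basic subroutines

We rely on the following known results, where $\deg A<r$.

- **(F1)** The shift $A(x+a)$ costs $O(\mathsf M(r))$ [1]. So do reciprocals, exponentials, logarithms and powers of series modulo $x^r$ [6].
- **(F2)** If $g$ is output by a fixed composition sequence without $E$ or $L$, then $A(g)\bmod x^r$ costs $O(\mathsf M(r))$ [4, Theorem 1]. We only need $g=(1+x)^\rho-1$, with $\rho\in\{-1,k,1/k\}$ and $k$ a bounded positive integer.
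- **(F3)** For any $g$ given modulo $x^r$, the composition $A(g)\bmod x^r$ costs $O(\mathsf M(r)\log r)$ [12].
- **(F4)** A linear algorithm for an $N\times N$ matrix yields one for the transposed matrix, with $O(N)$ more operations [7, Theorem 13.20].

The shift and composition algorithms above are linear in $A$, and so are all those below. Our new subroutines concern the two shears
$$U(x,y)=\big(x,\ (1+y)\exp(x)-1\big),\qquad V(x,y)=\big(x-L(y),\ y\big).$$

**Lemma 1.** *For $A\in\mathbb K[x,y]$ of total degree less than $r$, one can compute $A\circ U$ and $A\circ V$ modulo $(x,y)^r$ in $O(r\mathsf M(r))$ operations.*

*Proof.* For any series $w$, the substitution $y\mapsto w(x)y$ multiplies the coefficient of $y^j$ by $w^j$. Modulo $x^r$, this takes $O(r)$ products. The same holds with $x$ and $y$ exchanged.

For $U$, regard $A$ as a polynomial of degree less than $r$ in $y$ over $\mathbb K[x]/(x^r)$, and compute
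$$A_1=A(x,y-1),\qquad A_2=A_1(x,\exp(x)y),\qquad A_3=A_2(x,y+1).$$
The first and last steps each consist of $r$ shifts over $\mathbb K$. We have $A_3=A\circ U\bmod x^r$, and only now do we truncate in total degree.

For $V$, the series $w(y)=-L(y)/y$ is a unit. Compute
$$A_1=A(wx,y),\qquad A_2=A_1(x+y,y),\qquad A_3=A_2(x/w,y),$$
so that $A_3=A(x+wy,y)=A\circ V$. These three substitutions preserve the ideal $(x,y)^r$, so we may truncate after each one. The middle step is one univariate shift per homogeneous component, as in [14, Algorithm 3]. ∎

### 2.2 The exchange rule

**Theorem 1 (Exchange).** *For $A\in\mathbb K[x,y]$ of total degree less than $r$, one can compute $A(E(x),L(y))\bmod (x,y)^r$ in $O(r\mathsf M(r))$ operations.*

*Proof.* Put $u=L(y)$. In the coordinates $(x,u)$, both shears are linear: $U$ is $(x,u)\mapsto(x,u+x)$ and $V$ is $(x,u)\mapsto(x-u,u)$. Applying $U$, $V$, $U$ in turn gives
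$$(x,u)\mapsto(x,u+x)\mapsto(-u,u+x)\mapsto(-u,x).$$
In the original coordinates, this reads
$$(U\circ V\circ U)(x,y)=(-L(y),\,E(x)).\tag{1}$$
With $B(x,y)=A(y,-x)$, we therefore have $A(E(x),L(y))=((B\circ U)\circ V)\circ U$. Since $U$ and $V$ preserve $(x,y)^r$, three calls to Lemma 1 suffice. ∎

In a composition sequence, $E$ and $L$ may be applied to series of valuation greater than one, so we need a slight extension. Let $\psi$ be $E$, $L$, or one of the series $(1+x)^\rho-1$ of (F2). For a bounded integer $\nu\ge1$ and $\gamma\in\mathbb K^*$, let $\psi\langle\nu,\gamma\rangle$ be the unique series $\varphi=x+O(x^2)$ such that
$$\varphi(x)^\nu=\frac{\psi(\gamma x^\nu)}{\gamma\,\psi'(0)}.$$

**Definition 1.** The *basic factors* are the series $\psi\langle\nu,\gamma\rangle$ and the scalings $\lambda x$ with $\lambda\ne0$. The *index* of a basic factor is $1$ if $\psi=E$, $-1$ if $\psi=L$, and $0$ otherwise.

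The compositional inverse of $\psi\langle\nu,\gamma\rangle$ is $\tilde\psi\langle\nu,\gamma\psi'(0)\rangle$, where $\tilde\psi$ is the compositional inverse of $\psi$. It is a basic factor of opposite index. For $s\in\mathbb Z$, we denote by $E^{[s]}$ the $s$th iterate of $E$, so that $E^{[-1]}=L$.

**Lemma 2.** *Let $\varphi$ be a basic factor of index $\varepsilon$.*

1. *If $\varepsilon=0$, then $A(\varphi)\bmod x^r$ costs $O(\mathsf M(r))$ operations, for $\deg A<r$.*
2. *If $\varepsilon=\pm1$, then $A(\varphi(x),E^{[-\varepsilon]}(y))\bmod(x,y)^r$ costs $O(r\mathsf M(r))$ operations, for $A$ of total degree less than $r$.*

*Proof.* Scalings are immediate, so let $\varphi=\psi\langle\nu,\gamma\rangle$. By (F1), its first $\nu$ powers modulo $x^r$ cost $O(\mathsf M(r))$.

In the second case, put $\chi=E^{[-\varepsilon]}$ and split $A=\sum_{l<\nu}x^lA_l(x^\nu,y)$. Then
$$A(\varphi(x),\chi(y))=\sum_{l<\nu}\varphi(x)^l\,B_l(\gamma x^\nu,y),\qquad B_l=A_l\Big(\frac{\psi(x)}{\gamma\psi'(0)},\,\chi(y)\Big).$$
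It is enough to know each $B_l$ modulo $(x,y)^r$. This takes a scaling and a call to Theorem 1, with the variables exchanged if $\varepsilon=-1$. The sum then takes $O(r)$ products.

The first case follows from the same formula without $y$, using (F2) in place of Theorem 1. ∎

### 2.3 Main theorem

From now on, $d\ge2$, $m\ge n$, and
$$S=\{i\in\mathbb N^d:\ i_1,\dots,i_d<n,\ \ i_1+\dots+i_d<m\},\qquad N=|S|\ge n.$$
For $m=n$ this is truncation in total degree, and for large $m$ it is the full box. Let $\mathbb K[\mathbf x]_S$ be the space of polynomials supported on $S$. We identify it with the quotient of $\mathbb K[[x_1,\dots,x_d]]$ by the ideal of series supported outside $S$.

Fixing all exponents but one partitions $S$ into *lines* $\{0,\dots,r-1\}$, with $r\le n$. Fixing all but two partitions it into *planes*
$$\{(i,j):\ i,j<n,\ i+j<r\},\qquad 1\le r\le 2n-1.$$
Such a plane contains all pairs with $i+j<\lceil r/2\rceil$, so it has at least $r^2/8$ elements.

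A linear operator $W$ on $\mathbb K[[x]]$ is *triangular* if it preserves every ideal $(x^r)$. It then acts on each line in direction $i$, which defines an operator $W_{(i)}$ on $\mathbb K[\mathbf x]_S$. This operator is induced by $1\otimes\dots\otimes W\otimes\dots\otimes1$, so operators in different directions commute. We write $W_1\otimes\dots\otimes W_d$ for the product of the $(W_i)_{(i)}$. Its matrix is the $S\times S$ submatrix of the Kronecker product.

If $g(0)=0$, the operator $C_g:A\mapsto A(g)$ is triangular, and $C_hC_g=C_{g\circ h}$. We call a triangular operator *fast* if, after $O(\mathsf M(n))$ precomputation, it can be applied modulo $x^r$ in $O(\mathsf M(r))$ operations for every $r\le n$. Examples are:

- the diagonal operator $\Delta(s_k):x^k\mapsto s_kx^k$, for given $s_k$;
- the multiplication $\mathrm{Mul}(v)$ by a given series $v$;
- $C_\varphi$, for a basic factor $\varphi$ of index $0$.

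**Definition 2.** A *word* is a product of a bounded number of *letters*. A letter is either a fast operator, of index $0$, or an operator $C_\varphi$ with $\varphi$ a basic factor of index $\pm1$. The index of a word is the sum of the indices of its letters.

**Lemma 3 (Transfer).** *If $W$ is a word of index $e$ and $i\ne j$, then $W_{(i)}\,(C_E^{-e})_{(j)}$ can be applied in $O(N\mu(n))$ operations.*

*Proof.* Since the two directions commute, this operator is the product of the corresponding operators for the letters of $W$. We may thus assume that $W$ is a letter.

A fast letter is applied line by line. A line of length $r$ costs $O(r\mu(n))$, and the lengths add up to $N$.

A letter of index $\pm1$ is applied plane by plane. We pad the plane with zeros to the triangle of total degree less than $r$, apply Lemma 2, and discard the coefficients outside the plane. This is correct because the substitution preserves the ideal $(x^n,y^n)+(x,y)^r$. It costs $O(r^2\mu(2n))$, which is $O(\mu(n))$ per element of the plane. ∎

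**Theorem 2 (Main theorem).** *Let $d\ge2$, and let $W_1,\dots,W_d$ be words of indices $e_1,\dots,e_d$, with sum $e$. The operator $W_1\otimes\dots\otimes W_d$ on $\mathbb K[\mathbf x]_S$ and its transpose can be applied in*
$$O(d\,N\mu(n))\ \text{ operations if } e=0,\qquad O((d+\log n)\,N\mu(n))\ \text{ operations in general.}$$

*Proof.* We use the algorithm of Figure 1, in which `Transfer(A, W, i, j)` applies the operator of Lemma 3.

```
Tensor(A, W_1, ..., W_d)
  for i = 1, ..., d-1 do
      A = Transfer(A, W_i, i, d)
  s = e_1 + ... + e_{d-1}
  if s + e_d = 0 then
      return Transfer(A, W_d C_E^s, d, 1)
  w = E^[s] mod x^n
  apply C_w, then W_d, to each line of A in direction d
  return A
```
*Figure 1: Algorithm Tensor.*

The loop costs $O(dN\mu(n))$ and applies $W_1\otimes\dots\otimes W_{d-1}\otimes C_E^{-s}$. It remains to apply $W_dC_E^{s}$ in direction $d$.

If $e=0$, then $s=-e_d$ is bounded, so $W_dC_E^s$ is a word of index $0$. One more transfer applies it, with no net effect in direction $1$.

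Otherwise, $|s|=O(d)$, and $w$ is obtained by $|s|$ successive exponentials or logarithms in $O(d\,\mathsf M(n))$ operations. Each line then needs one composition with $w$ and a bounded number of letters. By (F3), all lines together cost $O(N\mu(n)\log n)$.

Apart from computations that do not involve $A$, the algorithm is linear. Hence (F4) gives the claim for the transpose. ∎

### 2.4 Composition sequences

We recall the definition from [4]. A composition sequence starts from $g_0=x$ and obtains $g_j$ from $g=g_{j-1}$ by one of the following operations:

- $a+g$, or $\lambda g$ with $\lambda\neq0$;
- $g^k$, or a $k$th root of $g$ in $\mathbb K[[x]]$ with prescribed leading term, where $k\ge1$;
- $1/g$, if $g(0)\ne0$;
- $E(g)$ or $L(g)$, if $g(0)=0$.

Its *output* is the last series. It is *bounded* if its length and its integers $k$ are. Its *index* is the number of operations $E$ minus the number of operations $L$.

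**Lemma 4.** *The output of a bounded composition sequence of index $e$ can be written $a+c\,\hat g^{\,\nu}$, where $c\neq0$, $\nu\ge1$ is bounded, and $\hat g$ is a composite of a bounded number of basic factors whose indices add up to $e$. These data can be computed in $O(1)$ operations.*

*Proof.* We argue by induction, starting from $\hat g=x$. Let $g=a+c\hat g^{\,\nu}$, and consider the next operation.

An addition or a scalar multiplication changes only $a$ and $c$. If $a=0$, a power or a root changes only $c$ and $\nu$, and multiplies or divides $\nu$ by $k$.

If $a\ne0$, a reciprocal, a power or a root yields $a'(1+\gamma\hat g^{\,\nu})^\rho$, with $a'\neq 0$, $\gamma=c/a$ and $\rho\in\{-1,k,1/k\}$. This equals $a'+a'\rho\gamma\,\varphi(\hat g)^\nu$, where $\varphi=\psi\langle\nu,\gamma\rangle$ and $\psi=(1+x)^\rho-1$.

Finally, if the operation is $\psi\in\{E,L\}$, then $a=0$, and $\psi(g)=c\,\varphi(\hat g)^\nu$ with $\varphi=\psi\langle\nu,c\rangle$. ∎

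**Theorem 3 (Composition).** *Let $d\ge2$, and let $g_1,\dots,g_d$ be output by bounded composition sequences of total index $e$. For $A\in\mathbb K[\mathbf x]_S$, the coefficients of $A(g_1(x_1),\dots,g_d(x_d))$ indexed by $S$ can be computed within the bounds of Theorem 2.*

*Proof.* Write $g_i=a_i+c_i\hat g_i^{\,\nu_i}$ as in Lemma 4. First substitute $a_i+c_ix_i$ for each $x_i$. This keeps the support inside $S$, involves no truncation, and costs $O(dN\mu(n))$. Next replace each $x_i$ by $x_i^{\nu_i}$ and truncate to $S$. Finally, apply Theorem 2 to the words $C_{\hat g_i}$. ∎

**Corollary 1.** *Consider $p\ge n$ univariate polynomials of degree less than $n$. In $O(p\,\mathsf M(n))$ operations, one can apply to all of them, modulo $x^n$, a word of index $0$ or its transpose. The same holds for composition with the output of a bounded sequence of index $0$.*

*Proof.* Pack the inputs $n$ at a time as $\sum_{j<n}A_j(x)y^j$. Use Theorem 2 or 3 on the $n\times n$ box, with the identity in direction $y$. ∎

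**Examples.** For nonzero $\alpha$ and $\lambda$, the series
$$(1+x)^\alpha=1+E(\alpha L(x)),\qquad \log(1+\lambda E(x)),\qquad \tanh(\alpha\operatorname{artanh}x)$$
have index $0$. Here $\alpha$ enters as a field element, so the cost does not depend on it, even when it is a large integer.

## 3. Change of Basis

We consider families of polynomials defined, as in [4], by a generating series
$$\sum_{j\ge0}P_j(x)\,t^j=v(t)\,f\big((\alpha x+\beta)\,h(t)\big),\qquad f=\sum_k f_kz^k.\tag{2}$$
We call the family *admissible* if the following conditions hold:

- $v$ and $f$ are given to precision $n$;
- $\alpha$, $v(0)$ and $f_0,\dots,f_{n-1}$ are nonzero;
- $h$ is output by a bounded composition sequence, with $h(0)=0$ and $h'(0)\ne0$.

The *index* of the family is that of this sequence.

For an admissible family, $\deg P_j=j$ for $j<n$. Given one such family per variable, the products $P_{1,i_1}(x_1)\cdots P_{d,i_d}(x_d)$ with $i\in S$ therefore form a basis of $\mathbb K[\mathbf x]_S$. We call it an *admissible basis*, and define its index as the sum of the $d$ indices. The monomial basis is admissible of index $0$: take $v=1$, $f=1/(1-z)$, $h=t$, $\alpha=1$ and $\beta=0$.

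**Theorem 4 (Change of basis).** *For $d\ge2$, conversion between two admissible bases of $\mathbb K[\mathbf x]_S$ costs $O((d+\log n)N\mu(n))$ operations. If the two bases have the same index, it costs $O(dN\mu(n))$.*

*Proof.* For one family, let $B$ be the matrix of the map $(a_j)_{j<n}\mapsto\sum_j a_jP_j$. Column $l$ of $B^{\mathsf t}$ is the coefficient of $x^l$ in (2), namely
$$v\sum_{k\ge l}f_k\binom kl\alpha^l\beta^{k-l}h^k \bmod t^n.$$
This gives the following form of the factorization in [4, Theorem 3]:
$$B^{\mathsf t}=\mathrm{Mul}(v)\;C_h\;\Delta(k!\,f_k)\;\mathrm{Mul}(\exp(\beta t))\;\Delta(\alpha^k/k!).$$
In Lemma 4 applied to $h$, we have $a=0$ and $\nu=1$. Thus $h$ is a composite of basic factors, and $B^{\mathsf t}$ is a word whose index is that of the family. Inverting letter by letter shows that $(B^{\mathsf t})^{-1}$ is a word of opposite index.

Let $B_i$ and $\tilde B_i$ be the matrices of the source and target families in direction $i$. The conversion is the transpose of $W_1\otimes\dots\otimes W_d$, where $W_i=B_i^{\mathsf t}(\tilde B_i^{\mathsf t})^{-1}$. The total index of these words is the difference of the indices of the two bases, and Theorem 2 applies. ∎

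By Corollary 1, the same factorization converts $p\ge n$ univariate polynomials between two admissible families of equal index in $O(\mathsf M(n))$ operations each.

## 4. Applications

**Classical families.** Table 1 gives the indices of families listed in [4]. Parameters must be such that the family is admissible, and multiplying the $P_j$ by given nonzero constants is harmless. The families of cost $O(\mathsf M(n)\log n)$ in [4] fall into two classes.

| Index | $h(t)$ | Families |
|---|---|---|
| $-1$ | logarithm of a Möbius function | falling factorials, Bernoulli of the second kind, Poisson–Charlier, Narumi, Peters, Meixner, Meixner–Pollaczek, Krawtchouk |
| $0$ | algebraic | Laguerre, Hermite, Jacobi, Fibonacci, Euler, Bernoulli, Mott, Bessel |
| $+1$ | $\exp(t)-1$ | Bell, actuarial |

*Table 1: Indices of classical families.*

For some pairs in the first row, such as Charlier and Meixner, the logarithms already simplify in one variable. Theorem 4 needs no such simplification. It covers the passage from Meixner to Meixner–Pollaczek, and allows any invertible affine change of each variable. Families from different rows can also be mixed: a basis of Bell polynomials in $x$ and Charlier polynomials in $y$, of degrees less than $n$, is converted to monomials in $O(n\mathsf M(n))$ operations.

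**Arithmetic grids.** An *arithmetic grid* is a set
$$\{(\beta_1+\alpha_1i_1,\dots,\beta_d+\alpha_di_d):\ i\in S\},\qquad\alpha_1\cdots\alpha_d\neq0.$$

**Corollary 2.** *Let $d\ge2$. Evaluation of a polynomial of $\mathbb K[\mathbf x]_S$ on an arithmetic grid, and interpolation in the monomial basis, cost $O((d+\log n)N\mu(n))$ operations. From its values on one arithmetic grid, its values on any other are obtained in $O(dN\mu(n))$ operations.*

*Proof.* The polynomials $\binom{(x-\beta)/\alpha}{j}$ have generating series $\exp\big(\frac{x-\beta}{\alpha}L(t)\big)$, so they form an admissible family of index $-1$. Each grid thus defines an admissible basis of index $-d$.

A polynomial with coefficients $(a_k)_{k\in S}$ in this basis takes the value $\sum_k a_k\prod_j\binom{i_j}{k_j}$ at the grid point numbered $i$. Its values are therefore obtained by applying, in each direction, the operator
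$$\Delta(k!)\,\mathrm{Mul}(\exp x)\,\Delta(1/k!).$$
This operator and its inverse are fast, so passing between these coefficients and the values costs $O(dN\mu(n))$. Both claims now follow from Theorem 4. ∎

**Hermite interpolation at roots of unity.** A single univariate problem may contain enough parallel compositions for Corollary 1 to apply.

**Corollary 3.** *Let $2\le b\le a$, and let $\zeta\in\mathbb K$ be a primitive $a$th root of unity. On polynomials of degree less than $ab$, the map*
$$P\mapsto\big(P(\zeta^i+x)\bmod x^b\big)_{0\le i<a}$$
*and its inverse can be computed in $O(a\mathsf M(b)+b\mathsf M(a))\subset O(\mathsf M(ab))$ operations.*

*Proof.* Up to scalings of total cost $O(ab)$, we need the polynomials $P(\zeta^i(1+x))\bmod x^b$. Write $P=\sum_{l<a}x^lP_l(x^a)$ with $\deg P_l<b$. Put $Q_l=P_l(1+x)$ and $h=(1+x)^a-1=E(aL(x))$. Then
$$P(\zeta^i(1+x))=\sum_{l<a}\zeta^{il}\,(1+x)^l\,Q_l(h).$$
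The shifts giving the $Q_l$ cost $O(a\mathsf M(b))$. So do the $a\ge b$ compositions with $h$ modulo $x^b$, by Corollary 1, and the products by the $(1+x)^l$. What remains is $b$ Fourier transforms of length $a$, each of cost $O(\mathsf M(a))$ [3, 5].

Every step can be inverted at the same cost. For the compositions, this is because the compositional inverse of $h$ is $E(L(x)/a)$, which also has index $0$. ∎

Performing these compositions one at a time, by [4] or [12], would cost $O(a\mathsf M(b)\log b)$.

## 5. Invariance of the Index

One might hope for a cleverer product of shears, perhaps in more variables, that performs a lone exponential. We show that none exists with elementary coefficients. The argument uses towers of elementary extensions, in the tradition of Liouville and Ritt [18].

Let $\Omega$ be the fraction field of $\mathbb K[[x_1,\dots,x_d]]$, and let $\nabla$ denote the gradient. A *frame* is a tuple $y\in\Omega^d$ with nonzero Jacobian determinant. It defines derivations $\partial/\partial y_i$ of $\Omega$, whose common kernel is $\mathbb K$.

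Let $G$ be a field with $\mathbb K\subset G\subset\Omega$. An element $t\ne0$ is *exponential* over $G$ if $\nabla t=t\nabla u$ for some $u\in G$. An element $t$ is *logarithmic* over $G$ if $\nabla t=\nabla u/u$ for some $u\in G^*$. A *tower* over $G$ is a chain of subfields of $\Omega$,
$$G=F_0\subset\dots\subset F_r,\qquad F_j=F_{j-1}(t_j),$$
in which each $t_j$ is algebraic, exponential or logarithmic over $F_{j-1}$. Its *top* is $F_r$. Its *weight* is the number of steps that are both exponential and transcendental.

We consider three kinds of moves from a frame $y$ to a frame $z$.

- In an *algebraic move*, $\mathbb K(y)$ and $\mathbb K(z)$ have the same algebraic closure in $\Omega$.
- An *elementary shear* replaces one $y_i$ by $ay_i+b$, where $a\ne0$ and $b$ lie in the top of a tower over $\mathbb K(y_j:j\ne i)$.
- An *$E$-move* replaces one component $y_i$, a series without constant term, by $E(y_i)$. An *$L$-move* is the reverse.

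**Theorem 5 (Invariance).** *The index of a composition sequence depends only on its output. Let $d\ge2$, and let $g_1,\dots,g_d$ be output by composition sequences. The frame $(g_1(x_1),\dots,g_d(x_d))$ can be reached from $(x_1,\dots,x_d)$ by elementary shears and algebraic moves if and only if the total index is zero.*

The proof uses two lemmas. In both, $G$ is stable under the derivations of some frame; so is then every field in a tower over $G$. The first lemma is a special case of the Kolchin–Ostrowski theorem [13].

**Lemma 5.** *Let $t$ be exponential and $s$ logarithmic over $G$, both transcendental over $G$. Then $t$ is transcendental over $G(s)$. In particular, no transcendental element is of both kinds.*

*Proof.* For each derivation $\partial$ of the frame, write $\partial t=w_\partial t$ with $w_\partial\in G$. Suppose that $t$ has a minimal polynomial $T^k+\dots+c$ over $G(s)$; then $c\ne0$. Differentiating the relation for $t$ and using minimality gives $\partial c=kw_\partial c$. Hence $t^k/c\in\mathbb K$, and $t^k=R(s)$ for a rational function $R$ over $G$.

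The $G$-automorphism $s\mapsto s+1$ of $G(s)$ commutes with each $\partial$, since $\partial s\in G$. So $R(s+1)$ and $R(s)$ have the same logarithmic derivatives, and their quotient lies in $\mathbb K$. Comparing leading coefficients shows that it is $1$. A periodic rational function is constant in characteristic zero, so $t^k\in G$, a contradiction. ∎

**Lemma 6.** *Two towers over $G$ whose tops have the same algebraic closure in $\Omega$ have the same weight.*

*Proof.* We use induction on the length of the second tower. If it is empty, both weights are zero.

Otherwise, let $t$ be its first element, and let $(F_j)$ be the first tower. By induction, the tower $(F_j(t))$ over $G(t)$ has the same weight as the rest of the second tower. It remains to compare the weights of $(F_j)$ and $(F_j(t))$. By Lemma 5, a step that stays transcendental keeps its kind.

If $t$ is algebraic over $G$, the same steps are transcendental in both towers, and we are done. If not, let $j\geq1$ be least such that $t$ is algebraic over $F_j$. Counting transcendence degrees shows that adjoining $t$ turns step $j$ from transcendental to algebraic, and affects no other step. The elements $t$ and $t_j$ are transcendental over $F_{j-1}$ and algebraically dependent over it, so they are of the same kind by Lemma 5. The weight thus drops by one if $t$ is exponential and is unchanged otherwise, as required. ∎

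*Proof of Theorem 5.* To each move $y\to z$ we attach a field that is the top of a tower over $\mathbb K(y)$ and of a tower over $\mathbb K(z)$. The *defect* of the move is the first weight minus the second.

For an algebraic move, take $\mathbb K(y,z)$. The defect is $0$.

For a shear, let $H$ be the top of the tower containing $a$ and $b$, and take $H(y_i)=H(z_i)$. The gradient of any element algebraic over $H$ lies in the span of the $\nabla y_j$ with $j\ne i$. Hence $y_i$ and $z_i$ are transcendental over $H$, and adjoining either one to the tower leaves the same steps transcendental. The defect is $0$.

For an $E$-move, take $\mathbb K(y,\exp y_i)$. Over $\mathbb K(z)$ this is one logarithmic step, of weight $0$. Over $\mathbb K(y)$ it is one exponential step, and this step is transcendental. Otherwise, as in Lemma 5, some nonzero $c\in\mathbb K(y)$ would satisfy $\partial c/\partial y_i=kc$ with $k\geq1$, which the degree in $y_i$ forbids. The defect is therefore $1$, and that of an $L$-move is $-1$.

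Now consider a closed chain of moves, and let $F$ be the compositum of the attached fields. Two consecutive attached fields are tops of towers over a common subfield. Appending these towers one after another shows that $F$ is the top of a tower over each attached field, and hence over each $\mathbb K(y)$ in the chain. By Lemma 6, the weight $\omega(y)$ of $F$ over $\mathbb K(y)$ is well defined, and the defect of a move $y\to z$ equals $\omega(y)-\omega(z)$. The defects thus add up to zero: *a closed chain has as many $E$-moves as $L$-moves.*

Running a composition sequence on one component is a chain of moves, in which every operation other than $E$ and $L$ is an algebraic move. Since all moves can be reversed, this proves the first assertion and the necessity of the condition.

Conversely, suppose that the total index is zero. By (1), an $E$-move on one component together with an $L$-move on another amounts to three elementary shears and a linear map. We follow Figure 1. Run the first $d-1$ sequences, pairing each $E$ or $L$ with the opposite move on the last component, which becomes $E^{[-s]}(x_d)$. Subtract the constant term of the first component. Then apply $E^{[s]}$ and the last sequence to the last component, this time pairing with the first. These operations have total index zero, so the first component is restored, and we add back its constant term. ∎

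## 6. Discussion

In one variable, the cost bound of [4] depends on whether a sequence contains exponentials or logarithms. With a second variable of the same size, our bound depends on whether their numbers differ, and an imbalance of any size is settled by a bounded number of compositions along one direction.

Two cases remain open. We do not know whether a *single* composition with $(1+x)^\alpha$ can be done in $O(\mathsf M(n))$ operations uniformly in $\alpha$, since Corollary 1 needs about $n$ inputs. Nor do we know whether $n$ compositions with $\exp(x)-1$ can be done in $O(n\mathsf M(n))$ operations. By Theorem 5, this would take more than a decomposition into elementary shears and algebraic substitutions.

The algorithms have not been implemented. Each exchange uses a sizeable constant number of products per row, so their practical range is still to be determined.
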